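# Probability-Maximizing Detection of Recurring Changes: An Effective Run Length for Every Window

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies independent observations that switch from a known distribution $F_0$ to a known distribution $F_1\ll F_0$ during $s$ episodes with unknown onsets and durations. A possibly randomized detector is credited for stopping within $\xi$ observations of an onset, and its average run length (ARL) to false alarm must be at least $\varepsilon$. Tajer and Heydari solved a one-episode, survival-weighted average version of this problem by a truncated Shiryaev–Roberts (TSR) test. Here the Pollak-type minimax problem with $s$ episodes is reduced to theirs. For all distributions, all windows and all $\varepsilon\ge1000s\xi$, the minimax value is within **absolute constants** of $s$ times the optimal average value at an explicit **effective ARL** $\varepsilon_*\le\varepsilon$.

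Two exact limits are also established. For a fixed window and fixed distributions, the ratio of these two quantities **tends to one** when $\sqrt\varepsilon\ll s\ll\varepsilon$. This requires finite $\chi^2$-divergence and a tail condition, both satisfied by bounded likelihood ratios and Gaussian mean shifts. For growing windows, if the post-change log-likelihood ratio has mean $I$ and variance $V\in(0,\infty)$, the minimax value per episode is
$$\Phi\Big(\frac{\xi I-\log(\varepsilon/s)}{\sqrt{\xi V}}\Big)+o(1)\qquad\text{as }\varepsilon/s\to\infty .$$
The critical window under the Pollak-type criterion is therefore $\log(\varepsilon/s)/I$.

## 1 Introduction

The minimax formulations of Lorden [1] and Pollak [2] rank change detectors by worst-case expected delay. When a late alarm is worthless, the relevant quantity is instead the probability of stopping within $\xi$ observations of the change. This objective goes back to Bojdecki [3]. For one change and $\xi=1$, Pollak and Krieger [4] and Moustakides [5] showed that the Shewhart test is minimax.

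Heydari and Tajer [6] allowed several transient episodes, and Tajer and Heydari [7] combined $s$ episodes with a general window. Their minimax criteria add the $s$ conditional success probabilities and take the worst case over onsets and durations. They found the exact optimizer of a different, one-episode criterion $\mathcal A_\xi$. They also showed that the minimax success per episode tends to one when $\xi$ exceeds $\log\varepsilon/I$ by a fixed factor.

For shorter windows with $\xi\ge2$, the minimax value was left open. Moreover, the upper bound $s\mathcal A_\xi$ stated in [7] can fail when $s\ge2$ (Remark 1), because a missed episode is still evidence that the detector can use later. This paper determines what that evidence is worth.

1. **Arbitrary windows and distributions.** If $\varepsilon\ge1000s\xi$, the Pollak-type value is within absolute constants of $s$ times the optimal average value at a reduced ARL $\varepsilon_*$ (Theorem 1). No moment or tail assumption is needed.

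2. **The exact value for a fixed window.** Under finite $\chi^2$-divergence and a tail condition, the same formula is asymptotically exact for $\sqrt\varepsilon\ll s\ll\varepsilon$ (Theorem 2). The value is approached by a TSR test whose alarm probability is modulated by an exponentially weighted average.

3. **The exact value for growing windows.** If the log-likelihood ratio has finite positive variance and $\varepsilon/s\to\infty$, the Pollak-type value has a Gaussian transition at $\xi=\log(\varepsilon/s)/I$. If also $F_0\ll F_1$ and $\varepsilon\ge4s\xi$, the Lorden-type transition is at $\log\varepsilon/I$ (Theorem 3). The two critical windows can thus differ at first order.

The main difficulty is the conditioning on survival. If a detector becomes more sensitive after seeing evidence, its surviving paths are biased toward those that showed little evidence. The upper bounds exploit this through episodes placed adaptively against the detector. The lower bounds control the bias uniformly over all timings and durations.

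The divergence that defines $\varepsilon_*$ is of the kind that governs sparse-mixture detection [10–12]. The appearance of the scale $\sqrt\varepsilon$ parallels the square-root law of covert communication [13]. Those works concern unconditional errors of a test and do not require an alarm inside an episode. Moving-window tests for a single transient are studied in [8, 9]. We borrow the association inequality [14], which Lai [15] applied to moving sums, as well as exponential weighting [16] and the normal approximation of Neyman–Pearson power [17].

Section 2 gives the model and defines $\varepsilon_*$. Sections 3, 4 and 5 treat general, fixed and growing windows, respectively. Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2 Observation Model and Probability-Maximizing Formulation

### 2.1 Observation and Change-Episode Model

We use the model of [7]. A configuration $\theta$ consists of onsets $\gamma_1<\dots<\gamma_s$ and durations $\delta_i\ge\xi$ with $\gamma_{i+1}\ge\gamma_i+\delta_i+1$. Under $\mathbb P_\theta$, the observations $X_1,X_2,\dots$ are independent, with law $F_1$ on the intervals $[\gamma_i,\gamma_i+\delta_i)$ and law $F_0$ elsewhere. Their natural filtration is $\{\mathcal F_t\}$. We write $\mathbb P_\infty$ for the no-change law, and $\mathbb P_\gamma$ for the law with one episode of duration $\xi$ starting at $\gamma$.

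Assume $F_1\ll F_0$ and $F_1\ne F_0$. Define
$$\ell_t=\frac{dF_1}{dF_0}(X_t),\qquad \Lambda_u=\ell_u\cdots\ell_{u+\xi-1},\qquad W_t=\sum_{k=1}^{\xi}\ell_{t-k+1}\cdots\ell_t,\qquad \rho=\frac s\varepsilon .$$
Here $W_t$ is the TSR statistic. Let $\beta(\alpha)$ be the power of the size-$\alpha$ Neyman–Pearson test of $F_0^{\otimes\xi}$ against $F_1^{\otimes\xi}$.

### 2.2 Minimax and Average Criteria

Stopping times may use independent randomization. The Pollak-type criterion is
$$\mathcal L_{\rm P}(\tau)=\inf_\theta\sum_{i=1}^s p_i,\qquad p_i=\mathbb P_\theta(\tau<\gamma_i+\xi\mid\tau\ge\gamma_i).$$
The Lorden-type criterion $\mathcal L_{\rm L}$ additionally conditions each term on $\mathcal F_{\gamma_i-1}$ and takes its essential infimum. Our rules reach every onset with positive probability, and our upper bounds use only onsets with this property. Conventions for null conditioning events therefore play no role.

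For $0<\mathbb E_\infty[\tau]<\infty$, the survival-weighted average criterion is
$$\mathcal A_\xi(\tau)=\frac{\sum_{\gamma\ge1}\mathbb P_\gamma(\gamma\le\tau<\gamma+\xi)}{\mathbb E_\infty[\tau]}=\frac{\mathbb E_\infty[W_\tau]}{\mathbb E_\infty[\tau]}.\tag{1}$$
The second equality is [7, Lemma 1], with $\ell_t=0$ for $t\le0$. This criterion is a convex combination of the one-episode conditional success probabilities.

The suprema of the three criteria subject to $\mathbb E_\infty[\tau]\ge\varepsilon$ are denoted by $\mathcal P_{\rm P}(\varepsilon,\xi,s)$, $\mathcal P_{\rm L}(\varepsilon,\xi,s)$ and $\mathcal P_{\rm A}(\varepsilon,\xi)$.

**Remark 1.** Take $\xi=1$, $s=2$, $F_0=\mathrm{Bernoulli}(q)$, and let $F_1$ be the point mass at $1$. Stop at the first 1 with probability $1/2$ and at each later 1 with probability $3/4$. The ARL is $5/(3q)$ and $\mathcal L_{\rm P}\ge5/4$. However, $2\mathcal A_1=6/5$, which is also the score of the Shewhart test with this ARL. Hence the bound $\mathcal L_{\rm P}\le s\mathcal A_\xi$ and Theorem 5 of [7] do not hold for general $s$. Step 3 of [7, Appendix B] applies a one-episode bound to terms whose histories contain earlier episodes. The identity (1) is unaffected.

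### 2.3 Effective Average Run Length

Arrange $X_1,\dots,X_{2\xi}$ on a circle, and let
$$\bar\Lambda=\frac1{2\xi}\sum_{u=1}^{2\xi}\Lambda_u\qquad(\text{indices modulo }2\xi).$$
This is the likelihood ratio of one episode at a uniform position. For $0<r\le1/2$, put
$$Z=1-r+r\bar\Lambda,\qquad D(r)=\mathbb E_\infty[1/Z]-1=\mathbb E_\infty[(Z-1)^2/Z].$$

**Definition 1 (Effective ARL).** For $\varepsilon\ge2s\xi$, define $\varepsilon_*$ by
$$\frac1{\varepsilon_*}=\frac1\varepsilon+\frac1\xi\,D\Big(\frac{s\xi}\varepsilon\Big).\tag{2}$$

The function $D$ is convex and nonnegative, it vanishes at zero, and $Z\ge1-r$. It follows that, for $r\le r'\le1/2$,
$$D(r)\le2r,\qquad D(r)\le D(r')\le2(r'/r)^2D(r).\tag{3}$$
In particular, $\varepsilon/(3s)\le\varepsilon_*\le\varepsilon$. Cyclic symmetry and the identity $r\bar\Lambda=Z-(1-r)$ give
$$\mathbb E_u[1/Z]=\mathbb E_\infty[\bar\Lambda/Z]=1-\frac{1-r}{r}D(r),\qquad 1\le u\le\xi.\tag{4}$$

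### 2.4 Standard Facts

Three facts are used throughout.

- **Association [14].** Coordinatewise nondecreasing functions of independent variables have nonnegative covariance.
- **Stochastic ordering.** The ratio $\ell_t$ is stochastically larger under $F_1$ than under $F_0$. Adding post-change times therefore cannot decrease the mean of a nondecreasing function of the likelihood ratios.
- **Residual rules.** Given $\tau>t$, the time $\tau-t$ is a randomized stopping rule for the later observations. This rule depends only on the part of $\theta$ up to time $t$.

When a procedure needs observations at times $t\le0$, it simulates them from $F_0$.

## 3 Probability-Maximizing Detection: General Admissible Window

We introduce a finite-horizon problem and bound the minimax value above and below in terms of it. In this section and its proofs, $c$ and $C$ denote positive absolute constants.

A *block rule* is a randomized stopping time $\sigma$ with values in $\{\xi,\dots,2\xi-1,\infty\}$. Its *size* is $\mathbb P_\infty(\sigma<\infty)$. Define
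$$\mathsf U(\alpha)=\sup\Big\{\frac1\xi\sum_{u=1}^{\xi}\mathbb P_u(\sigma<u+\xi):\ \sigma\text{ has size at most }\alpha\Big\}.\tag{5}$$
Mixing rules shows that $\mathsf U$ is concave. It is also nondecreasing, and $\mathsf U(a\alpha)\le a\mathsf U(\alpha)$ for $a\ge1$. Call $\sigma$ *monotone* if each event $\{\sigma\le t\}$ is increasing in the likelihood ratios.

**Lemma 1 (Block problem).**
(a) For $\alpha>0$, the supremum in (5) may be restricted to mixtures of monotone rules.
(b) If $\varepsilon\ge\xi$, then $\mathcal P_{\rm A}(\varepsilon,\xi)\le4\,\mathsf U(\xi/\varepsilon)$.

*Proof.* See Appendix A.

**Adaptive placement of episodes.** Fix a rule $\tau$, a block length $m>\xi$, and numbers $0<\alpha<r<1$ and $\bar r<1/(m-\xi)$. We build a random configuration one block at a time.

Given the episodes placed so far, let $h$ be the probability of stopping in the next block if it is nominal, conditional on reaching it. Set $h=1$ if it cannot be reached. The block is *open* if $h\le\alpha$ and fewer than $s$ episodes have been placed.

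With probability $r$, an open block receives one episode of duration $\xi$, at a position $u\le m-\xi$. The law of the position may depend on the earlier episodes, but each position receives the episode with probability at most $\bar r$. All other observations are nominal. Every block ends with a nominal observation, so the episodes are properly separated.

Let $\bar{\mathbb P}$ be the joint law of the configuration and the data, and let $N$ count the episodes in the first $n$ blocks. Put $E=\{\tau>nm\}$ and
$$\Psi_a=\mathbb E_\infty\Big[\Big(1+\bar r\sum_{u=1}^{m-\xi}(\Lambda_u-1)\Big)^{-a}\Big],\qquad a>0.$$

**Lemma 2 (Adaptive placement).**
(a) $\bar{\mathbb P}(E)\ge\mathbb P_\infty(E)^{1+1/a}\,\Psi_a^{-n/a}$.
(b) $\bar{\mathbb P}(E,\,N<s)\le(1-\alpha/r)^{-s}e^{-\alpha n}$.
(c) Suppose that $\mathbb E_\infty[\tau]\ge\varepsilon$ and that $n_0=\lfloor\varepsilon/(2m)\rfloor$ satisfies
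$$n_0(\alpha-\log\Psi_1)\ge3-s\log(1-\alpha/r).\tag{6}$$
Then all $s$ episodes are placed with positive probability.

*Proof.* See Appendix B.

**Lemma 3 (Upper bound).** If $\varepsilon\ge1000s\xi$, then $\mathcal P_{\rm P}(\varepsilon,\xi,s)\le Cs\,\mathsf U(\xi/\varepsilon_*)$.

*Proof.* See Appendix C.

**A two-stage procedure.** Given $\alpha$, choose a mixture of monotone block rules with size at most $\alpha$ and value at least $\mathsf U(\alpha)/2$. For each $j\ge0$, independently draw an integer $o_j$ uniformly from $((j-1)\xi,(j+1)\xi]$. Run an independent copy $\sigma_j$ of the block rule on $X_{o_j+1},X_{o_j+2},\dots$. This copy *fires* at time $o_j+\sigma_j$.

The detector starts unarmed. At each firing time strictly after it is armed, it stops with probability $1/32$. To define the arming time, set
$$n=\lceil2\varepsilon/\xi\rceil,\qquad r=\frac s{80n},\qquad \alpha=\frac{D(r)}2 .\tag{7}$$
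Let $Z_j$ be the variable $Z$ computed from the observations in $(j\xi,(j+2)\xi]$. The detector is armed as soon as one of the following occurs:

- the running product of the $Z_j$ over even $j$, or over odd $j$, reaches $8$;
- the number of firings exceeds $4n\alpha$;
- time $n\xi$ is reached.

If $nD(r)<2$, we instead take $\alpha=\xi/(8\varepsilon)$ and arm the detector from the start.

**Lemma 4 (Lower bounds).** If $\varepsilon\ge\xi$, then $\mathcal P_{\rm A}(\varepsilon,\xi)\ge c\,\mathsf U(\xi/\varepsilon)$. If $\varepsilon\ge1000s\xi$, the two-stage procedure has ARL at least $\varepsilon$ and satisfies $\mathcal L_{\rm P}\ge cs\,\mathsf U(\xi/\varepsilon_*)$.

*Proof.* See Appendix D.

**Theorem 1 (Minimax value for every window).** There are absolute constants $c,C>0$ such that, for all $F_1\ll F_0$, all $\xi,s\in\mathbb N$ and all $\varepsilon\ge1000s\xi$,
$$c\,s\,\mathcal P_{\rm A}(\varepsilon_*,\xi)\ \le\ \mathcal P_{\rm P}(\varepsilon,\xi,s)\ \le\ C\,s\,\mathcal P_{\rm A}(\varepsilon_*,\xi).$$

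*Proof.* Since $\varepsilon_*\ge\varepsilon/(3s)\ge\xi$, Lemmas 1 and 4 show that $\mathcal P_{\rm A}(\varepsilon_*,\xi)$ and $\mathsf U(\xi/\varepsilon_*)$ agree within absolute constants. Now apply Lemmas 3 and 4. ∎

Some restriction on $s\xi/\varepsilon$ is necessary. If this ratio is large, most episodes begin after time $\varepsilon$, and a clock can catch them without using the data.

## 4 Probability-Maximizing Detection: Fixed Admissible Window

In this section $F_0$, $F_1$ and $\xi$ are fixed. Define the concave function
$$\mathsf B(\alpha)=\sup\{\mathbb E_\infty[\varphi W_\xi]:\ 0\le\varphi\le1,\ \mathbb E_\infty[\varphi]\le\alpha\}.$$
The supremum is attained by thresholding the TSR statistic, and $\mathsf B\ge\beta$. We assume
$$\chi^2=\operatorname{Var}_\infty(\ell_1)<\infty,\qquad \lim_{\alpha\to0}\frac{\mathsf B(a\alpha)}{\mathsf B(\alpha)}=a\quad\text{for every }a>0.\tag{8}$$

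If $\ell_1$ is bounded, (8) holds because $\mathsf B(\alpha)/\alpha\to\operatorname{ess\,sup}W_\xi$. For a unit-variance Gaussian shift by $\mu>0$, the $k$th term of $W_\xi$ contributes at most $\Phi(\mu\sqrt k+\Phi^{-1}(\alpha))$, where $\Phi$ is the standard normal cdf. The term $k=\xi$ dominates, so $\mathsf B\sim\beta$, and (8) follows from the normal tail asymptotics.

We consider the regime
$$s^2/\varepsilon\to\infty,\qquad s/\varepsilon\to0,\tag{9}$$
and put
$$v=\sum_{|j|<\xi}\big[(1+\chi^2)^{\xi-|j|}-1\big],\qquad \lambda=\frac{v\rho^2}2 .$$
The summands of $v$ are the no-change covariances of $\Lambda_u$ and $\Lambda_{u+j}$.

**Lemma 5 (Sharp upper bound).** Under (8) and (9), $\mathcal P_{\rm P}(\varepsilon,\xi,s)\le(1+o(1))\,s\,\mathsf B(\lambda)$.

*Proof.* See Appendix E.

**The modulated TSR procedure.** Fix small $\eta,q>0$ and large $R$. Put $n=\lceil\varepsilon^{3/2}/s\rceil$ and $T=\lceil(1+\eta)\varepsilon\rceil$, and define
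$$\tilde\ell_t=\frac{\min(\ell_t,R)}{\mathbb E_\infty[\min(\ell_1,R)]},\qquad \psi_t=\tilde\ell_{t-\xi+1}\cdots\tilde\ell_t .$$
The recent frequency of episodes, relative to $\rho$, is estimated by
$$M_1=0,\qquad M_{t+1}=\Big(1-\frac1n\Big)M_t+\frac{\psi_t-1}{n\rho v}.$$
Define the gain $g_t=\min\{\tfrac23(M_t-\eta)^+,1\}$ for $t\le T$, and $g_t=1$ for $t>T$. Let $G_t$ indicate that $W_t$ exceeds a constant threshold, with ties randomized so that $\mathbb E_\infty[G_t]=3\lambda/q$. At time $t$, the procedure stops with probability $q\,g_tG_t$.

**Lemma 6 (Sharp lower bound).** Assume (8) and (9). For each $\eta\in(0,1/20)$, there are $R$ and $q$ such that the modulated TSR procedure eventually has ARL at least $\varepsilon$ and satisfies $\mathcal L_{\rm P}\ge(1-20\eta)\,s\,\mathsf B(\lambda)$.

*Proof.* See Appendix F.

**Theorem 2 (Exact asymptotic value for a fixed window).** Under (8) and (9),
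$$\mathcal P_{\rm P}(\varepsilon,\xi,s)\ \sim\ s\,\mathcal P_{\rm A}(\varepsilon_*,\xi)\ \sim\ s\,\mathsf B\Big(\frac{v s^2}{2\varepsilon^2}\Big).$$

*Proof.* See Appendix G.

For example, if $\bar\ell=\operatorname{ess\,sup}\ell_1$ is finite, then under (9)
$$\mathcal P_{\rm P}(\varepsilon,\xi,s)\sim\frac v2\,(\bar\ell+\bar\ell^2+\dots+\bar\ell^{\xi})\,\frac{s^3}{\varepsilon^2}.$$
This exceeds $s\,\mathcal P_{\rm A}(\varepsilon,\xi)$ by a factor asymptotic to $vs^2/(2\varepsilon)$, which diverges.

## 5 Probability-Maximizing Detection: Growing Admissible Window

For long windows a simpler procedure suffices.

**The counting procedure.** Fix $\alpha,x\in(0,1)$ and put $k=\lfloor4\varepsilon\alpha\rfloor$. At every $t\ge\xi$, apply the size-$\alpha$ Neyman–Pearson test to the last $\xi$ observations. Divide time into segments of length $\xi$, and *flag* a segment at its first rejection. Ignore the first $k$ flags. At each later flag, stop with probability $1-x$.

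**Lemma 7 (Counting procedure).** This procedure has ARL at least $\varepsilon$. For every configuration,
$$p_i\ge(1-x)\,\beta(\alpha)\,\mathbb P\big(\mathrm{Bin}(i-1,x^3\beta(\alpha))\ge k\big).$$
If $k=0$, then also $\mathcal L_{\rm L}\ge s(1-x)\beta(\alpha)$.

*Proof.* See Appendix H.

**Theorem 3 (Critical window).** Fix $F_0$ and $F_1$ such that $\log\ell_1$ has mean $I$ and variance $V\in(0,\infty)$ under $F_1$. Along every sequence of triples $(\varepsilon,\xi,s)$ with $\varepsilon/s\to\infty$,
$$\frac{\mathcal P_{\rm P}(\varepsilon,\xi,s)}s=\Phi\Big(\frac{\xi I-\log(\varepsilon/s)}{\sqrt{\xi V}}\Big)+o(1).$$
If in addition $F_0\ll F_1$ and $\varepsilon\ge4s\xi$, then
$$\frac{\mathcal P_{\rm L}(\varepsilon,\xi,s)}s=\Phi\Big(\frac{\xi I-\log\varepsilon}{\sqrt{\xi V}}\Big)+o(1).$$

*Proof.* See Appendix I.

For fixed $s$, this supplies a converse to the sufficient condition in [7, Theorem 6]. For $s=\lfloor\varepsilon^{1-b}\rfloor$ and $\xi\sim b'\log\varepsilon/I$ with $0<b<b'<1$, the Pollak-type value per episode tends to one. For mutually absolutely continuous distributions, the Lorden-type value per episode then tends to zero.

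## 6 Concluding Remarks

Under the Pollak-type criterion, recurring episodes relax the false-alarm constraint from $\varepsilon$ to $\varepsilon_*$. With this substitution, the average problem solved in [7] determines the minimax value within absolute constants when $\varepsilon\ge1000s\xi$, and to first order under (8) and (9).

The results have several limits. The constants in Theorem 1 are large and have not been optimized, and the procedures use the value of $s$. The criterion conditions on survival, and late episodes may be reached with very small probability, so no gain is claimed for the unconditional probability of a timely alarm. The procedures control the ARL but not the conditional false-alarm rate at every time; see [9, 18] for that distinction. The exact fixed-window limits for $s\asymp\sqrt\varepsilon$ and $s\asymp\varepsilon$ are not determined here.

## Appendix A: Proof of Lemma 1

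**Part (a).** Fix $a\ge0$ and maximize value minus $a$ times size. By change of measure, this is a finite-horizon stopping problem under $\mathbb P_\infty$. Never stopping pays zero, and stopping at $t$ pays
$$\frac1\xi\sum_{u=t-\xi+1}^{\xi}\ell_u\cdots\ell_t-a .$$
The payoff of any continuation rule based on future observations is affine in the products $\ell_u\cdots\ell_t$. Its coefficients are post-change stopping probabilities divided by $\xi$, so they lie in $[0,1/\xi]$. The stopping payoff minus the optimal continuation payoff is therefore nondecreasing in these products. Stopping when this difference first becomes nonnegative is optimal and monotone.

Thus $\sup_\alpha\{\mathsf U(\alpha)-a\alpha\}$ is unchanged when (5) is restricted to mixtures of monotone rules. Both versions of $\mathsf U$ are concave and nondecreasing, so they coincide for $\alpha>0$.

**Part (b).** Let $S_j=\mathbb P_\infty(\tau>j\xi)$ and $h_j=\mathbb P_\infty(\tau<(j+2)\xi\mid\tau>j\xi)$ for $j\ge0$. Given $\tau>j\xi$, the time $\max(\tau-j\xi,\xi)$ is a block rule of size $h_j$, once values of at least $2\xi$ are replaced by $\infty$. The onsets in $(j\xi,(j+1)\xi]$ therefore contribute at most $\xi S_j\mathsf U(h_j)$ to the numerator of (1).

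We have $\sum_jS_jh_j\le2$, and $S=\sum_jS_j$ satisfies $\mathbb E_\infty[\tau]\le\xi S\le\mathbb E_\infty[\tau]+\xi$. Jensen's inequality gives
$$\mathcal A_\xi(\tau)\le2\,\mathsf U(2/S)\le4\,\mathsf U(\xi/\varepsilon).\qquad∎$$

## Appendix B: Proof of Lemma 2

**Part (a).** Let $Y=1+\sum_ur_u(\Lambda_u-1)$, where the weights are nonnegative and sum to less than one. By association,
$$\frac{\partial}{\partial r_u}\mathbb E_\infty[Y^{-a}]=a\operatorname{Cov}_\infty(\Lambda_u,-Y^{-a-1})\ge0.\tag{10}$$
Given the earlier observations, the density of the next block under $\bar{\mathbb P}$ relative to $\mathbb P_\infty$ has the form $Y$, with all $r_u\le\bar r$. Iterated conditioning shows that the density $Q$ of the first $n$ blocks satisfies $\mathbb E_\infty[Q^{-a}]\le\Psi_a^n$. Hölder's inequality gives
$$\mathbb P_\infty(E)^{1+a}\le\bar{\mathbb P}(E)^a\,\mathbb E_\infty[Q^{-a}],$$
which proves (a).

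**Part (b).** Let $O$ count the open blocks among the first $n$, and put $x=1-\alpha/r$. Since $1-r+rx=1-\alpha$, the variable $x^N(1-\alpha)^{-O}$ has mean one. On $\{N<s\}$, every other block is nominal and has $h>\alpha$. On this event,
$$\mathbb P_\theta(E)\le(1-\alpha)^{n-O}\le x^{-s}(1-\alpha)^n\,x^N(1-\alpha)^{-O}.$$
Averaging over $\theta$ proves (b).

**Part (c).** If $t\in\mathbb N$ and $\mathbb E_\infty[\tau]\ge(1+\eta)t$, then
$$\mathbb P_\infty(\tau>2^jt)\ge\tfrac12\eta4^{-j}\quad\text{for some }j\ge0.\tag{11}$$
Otherwise, $\mathbb E_\infty[\tau]\le t+\sum_j2^jt\,\mathbb P_\infty(\tau>2^jt)<(1+\eta)t$.

Apply (11) with $\eta=1$ and $t=n_0m$, and take $n=2^jn_0$. Then $-2\log\mathbb P_\infty(E)<3\cdot2^j$. By (6), the lower bound in (a), with $a=1$, exceeds the upper bound in (b). ∎

## Appendix C: Proof of Lemma 3

Let $\mathbb E_\infty[\tau]\ge\varepsilon$. Take $m=2\xi$, so that $n_0\ge\varepsilon/(5\xi)$. Set
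$$r=\frac{24s}{n_0},\qquad \bar r=\frac{2r}\xi,\qquad \alpha=2D(4r)+\frac6{n_0}.$$
Then $4r\le1/2$, and (3) gives $\alpha\le C\xi/\varepsilon_*$. It suffices to prove $\mathcal L_{\rm P}(\tau)\le Cs\,\mathsf U(\alpha)$.

**Case 1: $D(4r)\le r/8$.** Here $\alpha\le r/2$. In an open block, let $p(u)$ be the conditional success probability of an episode at position $u\le\xi$. Position $u$ is reached from the start of the block with probability at least $1-\alpha\ge1/2$. The residual block rule of Appendix A then gives
$$\frac1\xi\sum_up(u)\le2\,\mathsf U(\alpha).$$
At least half of the positions therefore have $p(u)\le4\,\mathsf U(\alpha)$. Place the episode uniformly among those positions.

The argument for (10) also applies to cyclic windows, so $\Psi_1\le1+D(4r)$. Consequently,
$$n_0(\alpha-\log\Psi_1)\ge\frac{n_0\alpha}2+3,\qquad -s\log\Big(1-\frac\alpha r\Big)\le\frac{2s\alpha}r=\frac{n_0\alpha}{12}.$$
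Lemma 2(c) yields a configuration with $p_i\le4\,\mathsf U(\alpha)$ for every $i$.

**Case 2: $D(4r)>r/8$.** Let $Y_t=4r\,\mathbb E_\infty[\bar\Lambda\mid\mathcal F_t]$. Under $\mathbb P_u$, the observations after time $u+\xi-1$ are nominal. Equation (4), with weight $4r$, and conditional Jensen's inequality give
$$\frac1{64}\le1-\mathbb E_u[1/Z]\le\mathbb E_u[\min(1,Y_{u+\xi-1})].$$
Hence the block rule that stops when $Y_t>1/128$ has value at least $1/128$. By the maximal inequality for nonnegative martingales, its size is at most $512r\le2048\alpha$. Thus $\mathsf U(\alpha)\ge2^{-18}$, and the bound $\mathcal L_{\rm P}\le s$ suffices. ∎

## Appendix D: Proof of Lemma 4

Copy $j$ reads only observations in $((j-1)\xi,(j+3)\xi)$, and it can fire only in $(j\xi,(j+3)\xi)$. Firings are defined whether or not the detector has stopped.

**Step 1: Success when armed.** Let $\gamma_i\in(j\xi,(j+1)\xi]$ and $t_0=(j-1)\xi$. For each $u\le\xi$, the event $o_j=\gamma_i-u$ has probability $1/(2\xi)$. On this event, $\sigma_j<u+\xi$ means that copy $j$ fires in the admissible window. Earlier episodes can only increase this probability, by monotonicity. Hence copy $j$ fires in the window with probability at least $\mathsf U(\alpha)/4$, independently of the history through $t_0$.

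At most three other copies can fire in $(t_0,\gamma_i)$. The detector ignores these firings and accepts that of copy $j$ with probability at least $(31/32)^3/32\ge1/64$. Since $\mathbb P_\theta(\tau\ge\gamma_i)\le\mathbb P_\theta(\tau>t_0)$,
$$p_i\ge\frac{\mathsf U(\alpha)}{256}\,\mathbb P_\theta(\text{armed by }t_0\mid\tau>t_0).\tag{12}$$

**Step 2: The detector armed from the start.** Let $\varepsilon\ge\xi$ and $\alpha=\xi/(8\varepsilon)$. Then $\mathbb P_\infty(\tau\le n\xi)\le n\alpha\le1/2$, so the ARL is at least $\varepsilon$. It is finite because the copies with $j\equiv0\pmod4$ fire independently, each with the same positive probability.

By (12), every $p_i$ is at least $c\,\mathsf U(\xi/\varepsilon)$. This proves the bound on $\mathcal P_{\rm A}$. It also settles the case $nD(r)<2$, in which (3) gives $\xi/\varepsilon_*\le C\xi/\varepsilon$.

**Step 3: Feasibility in the remaining case.** Write $D=D(r)$ and suppose that $nD\ge2$. Under $\mathbb P_\infty$, each running product is a mean-one martingale, so it reaches $8$ with probability at most $1/8$. By Markov's inequality, the number of firings by time $n\xi$ exceeds $4n\alpha$ with probability at most $1/4$. Thus $\mathbb P_\infty(\tau>n\xi)\ge1/2$, and the ARL is at least $\varepsilon$.

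**Step 4: Arming given survival.** Since $2\le nD\le2nr$, we have $s\ge80$. Fix $i>s/2$. We may assume $t_0<n\xi$, since otherwise the detector is armed by $t_0$.

Distinct onsets lie in distinct intervals $(j'\xi,(j'+1)\xi]$. Hence at least $i-3\ge s/4$ of the variables $Z_{j'}$ completed by $t_0$ cover a full admissible window. At least $s/8$ of them have the same parity. By (4) and stochastic ordering, these satisfy $\mathbb E_\theta[1/Z_{j'}]\le1-D/(2r)$, and all others satisfy $\mathbb E_\theta[1/Z_{j'}]\le1+D$. Markov's inequality for the reciprocal product gives
$$\mathbb P_\theta(\text{unarmed at }t_0)\le8\exp\Big(nD-\frac{sD}{16r}\Big)=8e^{-4nD}.\tag{13}$$

Let $F$ be the number of firings by $t_0$, and put $\mu=\mathbb E_\theta[F]$. The copies in one residue class modulo 4 are independent, and some class contributes at least $\mu/4$ to the mean. Therefore
$$\mathbb P_\theta(\text{unarmed at }t_0)\le e^{4n\alpha}\,\mathbb E_\theta[e^{-F}]\le e^{2nD-\mu/8}.\tag{14}$$
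On the other hand, Jensen's inequality gives
$$\mathbb P_\theta(\tau>t_0)\ge\mathbb E_\theta[(31/32)^F]\ge e^{-\mu/16}.$$
Taking the geometric mean of (13) and (14), we obtain
$$\mathbb P_\theta(\text{unarmed at }t_0\mid\tau>t_0)\le\sqrt8\,e^{-nD}\le\tfrac12 .$$

Now (12) gives $p_i\ge\mathsf U(D/2)/512$ for all $i>s/2$. Finally, $nD\ge2$ and (3) imply $\xi/\varepsilon_*\le CD$. ∎

## Appendix E: Proof of Lemma 5

Fix $\eta\in(0,1/10)$, and fix $m$ with $m\le(1+\eta)(m-\xi)$. Use the placement scheme with uniform positions, so that $\bar r=r/(m-\xi)$. We have $\operatorname{Var}_\infty(\sum_u\Lambda_u)\le(m-\xi)v$. Taylor expansion and dominated convergence give
$$\log\Psi_a\le(1+o(1))\,\frac{a(1+a)\,v\,r^2}{2(m-\xi)}\qquad(r\to0).\tag{15}$$

Let $\mathbb E_\infty[\tau]\ge\varepsilon$ and $n=\lfloor\varepsilon/((1+\eta)m)\rfloor$. Choose $j$ from (11) with $t=nm$. Note that $\lambda\varepsilon\to\infty$ and $\lambda/\rho\to0$. All estimates below are uniform in $\tau$.

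**Step 1: Large $j$.** Use $2^jn$ blocks, with $\alpha=\lambda$ and $r=c_1\rho$. By (15), the constant $c_1$ can be chosen so that eventually $\log\Psi_1\le\lambda/2$. Lemma 2(a) and (b) show that $s$ episodes can be placed if
$$2^jn\lambda/2>(1+o(1))\,\lambda\varepsilon/c_1+2\log(2\cdot4^j/\eta).$$
For large $\varepsilon$, this holds for all $j\ge J$, where $J$ is a constant. The Neyman–Pearson lemma then gives $p_i\le\beta(\lambda)/(1-\lambda)\le(1+o(1))\mathsf B(\lambda)$, as required.

**Step 2: A survival bound when $j<J$.** Now $\mathbb P_\infty(\tau>nm)$ is bounded away from zero. Use $n$ blocks, with
$$r=(1+\eta)s/n,\qquad \alpha=3m\lambda/\eta .$$
Lemma 2(a), with $a=\eta$, together with (15) and Lemma 2(b), gives for large $\varepsilon$
$$\bar{\mathbb P}(E)\ge\exp\{-((1+\eta)^5+o(1))\lambda\varepsilon\},\qquad \bar{\mathbb P}(E,\,N<s)\le e^{-2\lambda\varepsilon}.\tag{16}$$

**Step 3: Successes within an open block.** Let $\tau'$ be the residual rule, and let $p(u)$ be the conditional success probability at position $u$. Change of measure and concavity give
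$$(1-h)\sum_up(u)\le\sum_{t=1}^m\mathbb E_\infty[W_t\mathbf 1\{\tau'=t\}]\le m\,\mathsf B(h/m).$$
By concavity and (8), uniformly in $x\ge0$,
$$\mathsf B(x)\le\mathsf B(\eta\lambda)\Big(1+\frac x{\eta\lambda}\Big)=(1+o(1))\,\mathsf B(\lambda)\Big(\eta+\frac x\lambda\Big).$$
Put $y(u)=p(u)/\mathsf B(\lambda)$. Its average over positions is at most $(1+\eta+o(1))(\eta+h/(m\lambda))$. In particular, $y(u)=O(1)$.

**Step 4: Large scores force small survival probabilities.** Let $\kappa=m\lambda/((1+\eta)^2r)$, which tends to zero. By Step 3, every open block eventually satisfies
$$\frac r{m-\xi}\sum_ue^{\kappa y(u)}+(1-r)(1-h)\le1+\eta m\lambda .$$
The probability $\mathbb P_\theta(E)$ is at most the product of $1-h$ over the open blocks that receive no episode. With $y_i=p_i/\mathsf B(\lambda)$, iterated conditioning therefore gives
$$\bar{\mathbb E}\big[e^{\kappa\sum_{i\le N}y_i}\,\mathbf 1_E\big]\le e^{\eta\lambda\varepsilon}.$$
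Since $\kappa s\sim\lambda\varepsilon/(1+\eta)^4$, Markov's inequality yields
$$\bar{\mathbb P}\Big(E,\ \sum_{i\le N}y_i>(1+\eta)^{11}s\Big)\le\exp\{-((1+\eta)^6+o(1))\lambda\varepsilon\}.$$
Comparing with (16), some configuration has $N=s$ and $\sum_ip_i\le(1+\eta)^{11}s\,\mathsf B(\lambda)$. Let $\eta\to0$. ∎

## Appendix F: Proof of Lemma 6

Let $k_j=n^{-1}(1-1/n)^{j-1}$ for $j\ge1$, so that
$$M_t=\frac1{\rho v}\sum_{1\le u<t}k_{t-u}(\psi_u-1).$$
We have $n\rho\sim\sqrt\varepsilon$, and hence $1/(n\rho)=o(\rho)$. Let $a=\mathbb E_\infty[\tilde\ell_1^2]$, and let $b$ be the mean of $\tilde\ell_1$ under $F_1$. Define
$$\tilde v=\sum_{|j|<\xi}(a^{\xi-|j|}-1),\qquad \tilde\mu=\sum_{|j|<\xi}(b^{\xi-|j|}-1).$$
Both tend to $v$ as $R\to\infty$. Fix $R$ and $q\le\eta/(2\xi)$ such that
$$b>1,\qquad \tilde\mu>(1-\eta)v,\qquad \tilde v<(1+\eta)(1-q)v .$$

All error terms below are uniform in the configuration and the time indices. The *coordinate* at time $t$ consists of $\ell_t$ and the tie-breaking variable of $G_t$, oriented so that $G_t$ is nondecreasing.

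**Step 1: Feasibility.** Deleting the last $\xi$ terms of $M_t$ changes it by $o(1)$ and makes it independent of $G_t$. Under $\mathbb P_\infty$, the remainder splits into $\xi$ sums of independent centered terms, whose squared ranges total $O(1/(n\rho^2))$. By Hoeffding's inequality, for some constant $c>0$,
$$\mathbb P_\infty(\tau\le T)\le\sum_{t\le T}q\,\mathbb E_\infty[g_tG_t]\le3\lambda T\xi\,e^{-cs/\sqrt\varepsilon}.$$
This tends to zero because $\lambda T=O(s^2/\varepsilon)$. The ARL is therefore eventually at least $\varepsilon$.

**Step 2: A covariance inequality.** Consider functions of finitely many independent nonnegative variables. Let $w>0$ be nonincreasing, and let $\psi,\Gamma\ge0$ be bounded and nondecreasing. If $\Gamma+\log w$ is nondecreasing, then
$$\Delta:=\mathbb E[\psi]-\frac{\mathbb E[\psi w]}{\mathbb E[w]}\le\operatorname{Cov}(\psi,\Gamma)+\|\psi\|_\infty(\mathbb E[\Gamma])^2.\tag{17}$$

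To prove this, normalize $w(0)=1$. Then $0\le1-w\le\Gamma$, and $\Gamma+w$ is nondecreasing. Association gives
$$\Delta\,\mathbb E[w]=-\operatorname{Cov}(\psi,w)\le\operatorname{Cov}(\psi,\Gamma).$$
Also $\Delta\le\mathbb E[\psi(1-w)]\le\|\psi\|_\infty\mathbb E[\Gamma]$. Writing $\Delta=\Delta\,\mathbb E[w]+\Delta(1-\mathbb E[w])$ proves (17).

**Step 3: The survival bias of one term.** Fix $\theta$ and an onset $\gamma$. For $0\le\zeta\le\zeta_0=\eta^{-1}\log(1/\eta)$, define
$$w=e^{-\zeta M_\gamma}\prod_{t<\gamma}(1-qg_tG_t).$$
This function is nonincreasing. Let $\nu_\zeta$ be the law with density proportional to $w$ relative to $\mathbb P_\theta$. Thus $\nu_0$ is the law of the coordinates given $\tau\ge\gamma$.

Fix $1\le u<\gamma$, and freeze all coordinates outside $(u-\xi,u]$. The free coordinates affect $G_t$ and $\psi_t$ only for $|t-u|<\xi$. Set
$$\Gamma=\sum_{t\ge1,\ |t-u|<\xi}\Big(\frac q{1-q}G_t+\kappa_u\psi_t\Big),$$
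where
$$\kappa_u=\frac{C_0}{n\rho}+\frac{2q}{3(1-q)\rho v}\sum_{u+2\xi\le t<\gamma}k_{t-u-\xi}\,G_t .$$

For a sufficiently large constant $C_0$, the function $\Gamma+\log w$ is nondecreasing in the free coordinates. Indeed, $-\log(1-qy)$ has slope at most $q/(1-q)$ on $[0,1]$, and $g_t$ has slope at most $2/3$ in $M_t$. The $G_t$ terms in $\Gamma$ cover changes in the indicators. The sum in $\kappa_u$ covers changes in the gains with $t\ge u+2\xi$. The first term of $\kappa_u$ covers the at most $3\xi$ other affected gains and the factor $e^{-\zeta M_\gamma}$.

Apply (17), writing $\mathbb E'$ and $\operatorname{Cov}'$ for integration over the free coordinates. The conditional bias of $\psi_u$ is at most
$$\kappa_u\sum_{|t-u|<\xi}\operatorname{Cov}'(\psi_u,\psi_t)+C_1\kappa_u^2+C_1\sum_{|t-u|<\xi}\mathbb E'[G_t]$$
for a constant $C_1$. Each covariance here is a nonnegative constant times a product of frozen factors $\tilde\ell$, and it is independent of $\kappa_u$ under $\mathbb P_\theta$. The whole bound is nondecreasing in the frozen coordinates. By association, its $\nu_\zeta$-mean is at most its $\mathbb P_\theta$-mean. Hence
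$$\mathbb E_\theta[\psi_u]-\mathbb E_{\nu_\zeta}[\psi_u]\le\mathbb E_\theta[\kappa_u]\sum_{|t-u|<\xi}\operatorname{Cov}_\theta(\psi_u,\psi_t)+C_1\mathbb E_\theta[\kappa_u^2]+C_1\sum_{|t-u|<\xi}\mathbb E_\theta[G_t].\tag{18}$$

**Step 4: The survival bias of $M_\gamma$.** Let $e_t$ indicate that $(t-\xi,t]$ meets an episode. Since $\Lambda_1$ is square integrable, the Cauchy–Schwarz inequality gives $\beta(\alpha)=o(\sqrt\alpha)$. Thus $\mathbb E_\theta[G_t]\le3\lambda/q+o(\rho)e_t$, and
$$\mathbb E_\theta[\kappa_u]\le\frac\rho{1-q}\sum_{j<\gamma-u}k_j+o(\rho)+o(1)\sum_{u+2\xi\le t<\gamma}k_{t-u-\xi}\,e_t .\tag{19}$$
In particular, $\mathbb E_\theta[\kappa_u]=o(1)$. The summands of $\kappa_u$ are nonnegative, $\xi$-dependent and $O(1/(n\rho))$. Therefore $\mathbb E_\theta[\kappa_u^2]=o(1)\,\mathbb E_\theta[\kappa_u]$.

If $e_t=0$ for all $|t-u|<\xi$, the right side of (18) is at most $(\tilde v+o(1))\mathbb E_\theta[\kappa_u]+O(\lambda)$. For every other $u$, it is $o(1)$. Multiply by $k_{\gamma-u}/(\rho v)$ and sum over $u$. Use (19), the comparability of weights whose indices differ by at most $\xi$, and the bounds
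$$\sum_{j<l}k_jk_l\le\tfrac12,\qquad \sum_{u\le t-2\xi}k_{\gamma-u}k_{t-u-\xi}\le k_{\gamma-t}.$$
The result is
$$\mathbb E_\theta[M_\gamma]-\mathbb E_{\nu_\zeta}[M_\gamma]\le\frac{\tilde v}{2(1-q)v}+o(1)\Big(1+\frac1\rho\sum_{t<\gamma}k_{\gamma-t}e_t\Big).$$
Since $\mathbb E_\theta[\psi_t]-1\ge(b-1)e_t$, the error term is $o(1)(1+\mathbb E_\theta[M_\gamma])$.

Define the weighted onset frequency
$$z_t=\frac1\rho\sum_{\gamma_l<t}k_{t-\gamma_l}.$$
A window with $d$ post-change observations has $\mathbb E_\theta[\psi_t]-1=b^d-1$, which is superadditive in $d$. Each earlier episode thus contributes at least $\tilde\mu$ in total, at times no earlier than its onset. For all but possibly the latest such episode, this contribution is complete before $\gamma$. Hence $\mathbb E_\theta[M_\gamma]\ge(\tilde\mu/v)z_\gamma-o(1)$. Eventually, for all $\zeta\le\zeta_0$,
$$\mathbb E_{\nu_\zeta}[M_\gamma]\ge m_\gamma:=(1-\eta)z_\gamma-\tfrac12-\eta .\tag{20}$$

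**Step 5: Gain and success probability.** The derivative of $\log\mathbb E_{\nu_0}[e^{-\zeta M_\gamma}]$ in $\zeta$ is $-\mathbb E_{\nu_\zeta}[M_\gamma]$. Integrating (20) and applying Markov's inequality gives
$$\nu_0(M_\gamma\le m_\gamma-\eta)\le e^{-\zeta_0\eta}=\eta .$$
With $\phi(z)=\min\{3,(4-2z)^+\}$, it follows that
$$\mathbb E_{\nu_0}[g_\gamma]\ge1-\tfrac13\phi(z_\gamma)\mathbf 1\{\gamma\le T\}-5\eta.\tag{21}$$

The success probability at $\gamma$ is at least $q(1-q)^\xi\sum_{t=\gamma}^{\gamma+\xi-1}\mathbb E_{\nu_0}[g_tG_t]$. Let $g^\circ$ be the infimum of these $\xi$ gains over all values of the coordinates from time $\gamma-\xi$ onward. Then $g^\circ\ge g_\gamma-O(1/(n\rho))$.

Given the earlier coordinates, the survival weight varies only through at most $\xi$ factors, each in $[1-q,1]$. Thus
$$\mathbb E_{\nu_0}[g^\circ G_t]\ge(1-q)^\xi\,\mathbb E_{\nu_0}[g^\circ]\,\mathbb E_\theta[G_t].$$
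Stochastic ordering and change of measure give
$$\sum_{t=\gamma}^{\gamma+\xi-1}\mathbb E_\theta[G_t]\ge\mathbb E_\infty[G_\xi W_\xi]=\mathsf B(3\lambda/q).$$
By (8), the success probability is therefore at least
$$3(1-\eta)\,\mathsf B(\lambda)\big(\mathbb E_{\nu_0}[g_\gamma]-o(1)\big).\tag{22}$$

**Step 6: Summation over an arbitrary configuration.** Let $x_t$ indicate an onset at $t$, and put $d_t=z_{t+1}-z_t$. Then $x_t=\rho z_t+n\rho\,d_t$. The function $\phi$ is 2-Lipschitz, with $z\phi(z)\le2$ and $\int_0^\infty\phi<4$. Comparing $\sum_t\phi(z_t)d_t$ with this integral gives
$$\sum_{t\le T}x_t\phi(z_t)\le2\rho T+n\rho\Big(4+\sum_td_t^2\Big).$$
Since $z_t\le1/\rho$ and $\sum_tz_t\le s/\rho$, we have $\sum_td_t^2\le2s/(n\rho)^2$. The right side is therefore $2(1+\eta)s+o(s)$.

By (21), the conditional mean gains at the $s$ onsets eventually sum to at least $(1/3-6\eta)s$. Summing (22) over the onsets completes the proof. ∎

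## Appendix G: Proof of Theorem 2

Lemmas 5 and 6 give $\mathcal P_{\rm P}\sim s\,\mathsf B(\lambda)$. Since $\operatorname{Var}_\infty(\bar\Lambda)=v/(2\xi)$, dominated convergence gives $D(r)\sim vr^2/(2\xi)$. Thus $1/\varepsilon_*\sim\lambda$. It remains to show that $\mathcal P_{\rm A}(1/\lambda,\xi)\sim\mathsf B(\lambda)$ for an arbitrary sequence $\lambda\to0$.

For the upper bound, put $S_t=\mathbb P_\infty(\tau>(t-\xi)^+)$. This survival event is independent of $W_t$, so
$$\mathbb E_\infty[W_t\mathbf 1\{\tau=t\}]\le S_t\,\mathsf B\big(\mathbb P_\infty(\tau=t)/S_t\big).$$
The sum $\sum_{t\ge1}S_t$ lies between $\mathbb E_\infty[\tau]$ and $\mathbb E_\infty[\tau]+\xi$. If $\mathbb E_\infty[\tau]\ge1/\lambda$, Jensen's inequality and (1) give $\mathcal A_\xi(\tau)\le(1+\xi\lambda)\mathsf B(\lambda)$.

For the lower bound, use the procedure of Section 4 with $g_t\equiv1/3$. Association gives $\mathbb P_\infty(\tau>t)\ge(1-\lambda)^t$, so the ARL is at least $1/\lambda$. It is finite by independence of disjoint windows. The derivation of (22) gives success probability at least $(1-\eta-o(1))\mathsf B(\lambda)$ at every onset. Let $\eta\to0$. ∎

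## Appendix H: Proof of Lemma 7

Stopping by time $t$ requires at least $k+1$ rejections. Hence $\mathbb P_\infty(\tau\le t)\le t\alpha/(k+1)\le1/2$ for $t\le2\varepsilon$, and the ARL is at least $\varepsilon$.

Let $S$ be the number of flags before $\gamma_i$. Conditioning on survival reweights the observations and tie-breaking variables by $x^{(S-k)^+}$. For $l<i$, let $E_l$ be the event that the test rejects on the admissible window of episode $l$.

Changing that window's observations and tie-breaking variable affects at most three segments. It therefore changes the survival weight by a factor between $x^3$ and $x^{-3}$. Given survival and all remaining variables, $E_l$ thus has probability at least $x^3\beta(\alpha)$. Distinct events $E_l$ flag distinct segments before $\gamma_i$. Hence, given survival, $S$ stochastically dominates $\mathrm{Bin}(i-1,x^3\beta(\alpha))$.

The segment containing $\gamma_i+\xi-1$ begins no earlier than $\gamma_i$. The test at time $\gamma_i+\xi-1$ rejects with probability $\beta(\alpha)$, independently of the past before $\gamma_i$, and the segment is then flagged inside the admissible window. If $S\ge k$, this flag is accepted with probability $1-x$. Both assertions follow. ∎

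## Appendix I: Proof of Theorem 3

Put $\omega=\log(1/\rho)$. By passing to subsequences, assume that $(\xi I-\omega)/\sqrt{\xi V}\to z\in[-\infty,\infty]$.

**Step 1: Neyman–Pearson power.** Change of measure gives
$$\mathbb P_1(\Lambda_1\ge1/\alpha)\le\beta(\alpha)\le\mathbb P_1\big(\Lambda_1>1/(\omega\alpha)\big)+1/\omega .$$
Use the central limit theorem when $\xi\ge\omega/(2I)$, and Chebyshev's inequality otherwise. This shows that
$$\beta(\alpha)\to\Phi(z)\quad\text{whenever }\log(\alpha/\rho)=O(\log\omega).\tag{23}$$

**Step 2: Pollak-type lower bound.** Assume $z>-\infty$, and apply Lemma 7 with $\alpha=\rho/\omega$. Then $k=\lfloor4s/\omega\rfloor$. If $k=0$, every binomial probability equals one. Along any subsequence with $k\ge1$, we have $s\to\infty$ and $k=o(s)$, so the average of these probabilities over $i$ tends to one. Thus $\liminf\mathcal P_{\rm P}/s\ge(1-x)\Phi(z)$. Let $x\to0$.

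**Step 3: Pollak-type upper bound.** Assume $b=\Phi(z)<1$, so that $\xi=O(\omega)$. Use the placement scheme with
$$m=\xi+1,\qquad r=\bar r=\omega^2\rho,\qquad \alpha=(1+b)r/2 .$$
Let $Y=1-r+r\Lambda_1$. The test $(1-1/Y)^+$ is bounded by $r\Lambda_1$, so it has size at most $r$. As in (4),
$$\frac{1-r}r(\Psi_1-1)=\mathbb E_1[1-1/Y]\le\beta(r).$$
By (23), $\log\Psi_1\le(b+o(1))r$. Since $n_0r/s\to\infty$, condition (6) eventually holds. The resulting configuration has $p_i\le\beta(\alpha)=b+o(1)$ for all $i$.

**Step 4: The Lorden-type value.** Lemma 7, with $\alpha=1/(5\varepsilon)$ and $x\to0$, gives $\mathcal P_{\rm L}\ge s\,\beta(1/(5\varepsilon))$.

For the upper bound, divide time into blocks of length $\xi+1$ and put $\alpha=4\xi/\varepsilon$. At least $s$ reachable blocks have conditional stopping probability at most $\alpha$ under $\mathbb P_\infty$. Otherwise,
$$\mathbb E_\infty[\tau]\le(\xi+1)(s-1+1/\alpha)<\varepsilon .$$
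Place an episode of duration $\xi$ at the start of each of $s$ such blocks.

The success probability given $\mathcal F_{\gamma_i-1}$ and survival is the same function of the past under $\mathbb P_\theta$ and $\mathbb P_{\gamma_i}$. Mutual absolute continuity makes its essential infimum the same under both laws. This infimum is at most $\mathbb P_{\gamma_i}(\tau<\gamma_i+\xi\mid\tau\ge\gamma_i)\le\beta(\alpha)$. Hence
$$\beta\big(1/(5\varepsilon)\big)\le\mathcal P_{\rm L}/s\le\beta(4\xi/\varepsilon).$$

Apply (23) with $1/\varepsilon$ in place of $\rho$, passing to a further subsequence if necessary. If the corresponding limit is $+\infty$, the lower bound suffices. Otherwise $\xi=O(\log\varepsilon)$, and both bounds have the same limit. ∎
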